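# THE MULTIPLIER RULE AS A PRINCIPLE OF CHOICE

Claude

*Autonomous unpublished manuscript*

Goldstine¹ proved a multiplier rule for a side condition with values in a Banach space, under assumptions which give its differential a bounded linear right inverse. The rule of Lusternik, whose proof Goldstine questioned and which is now standard,² asks only that the differential be onto. With a right inverse, the successive corrections to an approximate solution are given by a formula. Without one they have to be chosen. This note shows that the choices cannot be avoided, and determines exactly which principle they require.

We prove in Zermelo–Fraenkel set theory without the axiom of choice (ZF) that the rule for surjective differentials is *equivalent* to dependent choice for convex sets. It is also equivalent to the Löwenheim–Skolem theorem with countable unions of finite sets in place of countable sets. Wherever this principle fails, there is a quadratic side condition with a single solution, although its differential there is a quotient map with nonzero kernel. For the space of functions of bounded variation, the rule is equivalent to dependent choice for real numbers. Hence, if ZF is consistent, the countable axiom of choice does not yield the rule even in that space, although it yields the open mapping theorem. In set theory with atoms (ZFA) we show further that the general rule lies strictly between dependent choice and dependent multiple choice. This strictness is not claimed for ZF.

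The closest earlier results known to us are those of Blair and Brunner, that Baire's theorem and Ekeland's principle for complete metric spaces are equivalent to dependent choice, and that of Fossy and Morillon, that Baire's theorem for compact Hausdorff spaces is equivalent to dependent multiple choice. Fellhauer has studied the corresponding question for uniform boundedness.³ The usual proofs of the multiplier rule use dependent choice, and we know of no earlier lower bound for it.

The positive half of our argument adapts the iteration of Lusternik and Graves, the selection of Bartle and Graves, Halkin's use of Brouwer's theorem,⁴ and the familiar method of separable reduction. It has to do without the open mapping theorem. The examples are in §4, the independence results in §5, and particular spaces are treated in §6.

---

¹ H. H. Goldstine, *A multiplier rule in abstract spaces*, Bull. Amer. Math. Soc. 44 (1938), 388–394.

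² L. A. Lusternik, Mat. Sbornik 41 (1934), 390–401; L. M. Graves, Duke Math. J. 17 (1950), 111–114. For later work see the survey of A. D. Ioffe, arXiv:1505.07920.

³ C. E. Blair, Bull. Acad. Polon. Sci. 25 (1977), 933–934; N. Brunner, Z. Math. Logik Grundlag. Math. 33 (1987), 135–139; J. Fossy and M. Morillon, J. London Math. Soc. 57 (1998), 1–19; A. Fellhauer, *On the relation of three theorems of analysis to the axiom of choice*, J. Log. Anal. 9 (2017). Extracting finite sets from a summable function, and the diagonal operators used below, are standard devices in this literature.

⁴ R. G. Bartle and L. M. Graves, Trans. Amer. Math. Soc. 72 (1952), 400–413; H. Halkin, SIAM J. Control 12 (1974), 229–236.

---

**1. Principles and hypotheses.** We argue in ZF. Except for Theorem 5(c), the arguments hold in ZFA as well. Spaces are real, operators are linear and bounded, and a space is complete if its Cauchy sequences converge. Closure, continuity and Fréchet differentials are defined by $\varepsilon$ and $\delta$. We use three theorems of ZF: the mean value inequality, Brouwer's fixed point theorem, and Baire's theorem for separable complete metric spaces.

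A set $W$ is *$\sigma$-finite* if it is the union of a sequence of finite sets $W_j$. Once this sequence is fixed, every set $A$ which meets $W$ has a definite nonempty finite subset, namely the first nonempty $A\cap W_j$. We call it the *trace* of $A$. Three principles will occur.

$\mathrm P_0$. For every sequence of nonempty sets, some $\sigma$-finite set meets them all.

$\mathrm P_1$. If $S\neq\emptyset$ and a nonempty $R(s)\subset S$ is given for each $s\in S$, then some nonempty $\sigma$-finite $W\subset S$ meets $R(s)$ for all $s\in W$.

$\mathrm P_2$. If $S\neq\emptyset$ and a nonempty $R(s,t)\subset S$ is given for all $s,t\in S$, then some nonempty $\sigma$-finite $W\subset S$ meets $R(s,t)$ for all $s,t\in W$.

Taking traces shows that $\mathrm P_0$ is countable multiple choice and $\mathrm P_1$ is dependent multiple choice.⁵ Dependent choice (DC) asserts, under the hypothesis of $\mathrm P_1$, that there is a sequence with $s_{n+1}\in R(s_n)$. Its restriction to $S\subset\mathbb R$ is denoted by $\mathrm{DC}_{\mathbb R}$. We have

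$$\mathrm{DC}\Rightarrow \mathrm P_2\Rightarrow \mathrm P_1\Rightarrow \mathrm P_0 .$$

For the first implication, enlarge a finite set repeatedly so as to meet $R(s,t)$ for all its previous pairs. For the last, apply $\mathrm P_1$ to finite choice sequences and their extensions by one term. If every sequence of nonempty finite sets has a choice function, then $\sigma$-finite sets are countable, and DC, $\mathrm P_2$, $\mathrm P_1$ coincide.

LEMMA 1.1. *Assume $\mathrm P_2$. Let $S\ne\emptyset$, and for each $n$ let $R_n$ assign a subset of $S$ to every element of $S^{k_n}$, where $k_n\geq0$. Then some nonempty $\sigma$-finite $W\subset S$ meets every nonempty $R_n(\sigma)$ with $\sigma\in W^{k_n}$.*

Consider the pairs $(k,A)$, where $k\ge0$ is an integer and $A\subset S$ is finite and nonempty. To $(k,A)$ and $(l,B)$ assign all pairs $(k+l+1,C)$ such that $C\supset A\cup B$ and $C$ meets every nonempty $R_n(\sigma)$ with $n\le k$ and $\sigma\in(A\cup B)^{k_n}$. Only finitely many demands are made, so such pairs exist. Apply $\mathrm P_2$, and let $W$ be the union of the second members of the pairs obtained. It is $\sigma$-finite. Any finite subset of $W$ lies in the second member of one of these pairs whose first member is as large as we please. This proves the lemma.

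By the Tarski–Vaught test, the lemma gives every structure for a countable language a $\sigma$-finite elementary substructure. Conversely that statement, applied to one ternary relation, gives $\mathrm P_2$.⁶

We say that *dependent choices can be made* in a family of nonempty subsets of $V$ if, whenever a member $K(v_0,\dots,v_{n-1})$ of the family is assigned to each finite sequence in $V$, there is an infinite sequence with $v_n\in K(v_0,\dots,v_{n-1})$ for all $n\geq0$.

LEMMA 1.2. *Let $V$ be a vector space. Under $\mathrm P_0$, every sequence of nonempty convex subsets of $V$ has a choice function. Under $\mathrm P_2$, dependent choices can be made among the nonempty convex subsets of $V$.*

For the first assertion take the arithmetic mean of each trace. For the second, Lemma 1.1 gives a $\sigma$-finite $W\subset V$ which contains the mean of each of its nonempty finite subsets, and which meets $K(v_0,\dots,v_{n-1})$ whenever the $v_i$ are in $W$. Define $v_n$ recursively as the mean of the trace of $K(v_0,\dots,v_{n-1})$.

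The minimum problem concerns a normed space $\mathfrak X$ and a Banach space $\mathfrak U$, with the following hypotheses.

A. The real functions $f,\psi_1,\dots,\psi_q$, $(q\geq0)$, are defined near $0\in\mathfrak X$ and differentiable at $0$. The $\psi_k$ are continuous near $0$ and vanish at $0$.⁷

B. The map $\phi$ is of class $C^1$ near $0$, has values in $\mathfrak U$, and vanishes at $0$. We write $T=d\phi(0)$.

C. $T$ maps a complete subspace $\mathfrak M$ of $\mathfrak X$ onto $\mathfrak U$.

D. The function $f$ has a local minimum at $0$ on the set where $\phi$ and all the $\psi_k$ vanish.

In Goldstine's notation our variable is $(x_0,\mu_0)$ and $\phi$ is $\phi_1[x_0,\mu_0,n(x_0,\mu_0)]$. By his Corollary 2.3, his assumptions give $T$ a bounded linear right inverse with values in $\mathfrak M$. Hypothesis C retains only surjectivity.

---

⁵ A. Blass, Trans. Amer. Math. Soc. 255 (1979), 31–59.

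⁶ The same argument gives the well-known equivalence of DC with the ordinary downward Löwenheim–Skolem theorem.

⁷ Goldstine does not require continuity of the $\psi_k$ near the point. Without it the rule fails already in the plane. See L. A. Fernández, SIAM Review 39 (1997), 292–297.

---

**2. Imbedding by convex choices.** Assume B and C. For $u\in\mathfrak U$ put

$$m(u)=\inf\{\|\mu\|:\mu\in\mathfrak M,\ \|T\mu-u\|<1/4\},$$

$$K(u)=\{\mu\in\mathfrak M:\|T\mu-u\|<1/4,\ \|\mu\|<m(u)+1\}.$$

Each $K(u)$ is a nonempty open convex subset of $\mathfrak M$.

LEMMA 2.1. *Let $(u_j)$ be a dense sequence in the unit ball of a closed subspace $\mathfrak U_1$ of $\mathfrak U$. Let $(\mu_j)$ be a sequence with $\mu_j\in K(u_j)$ and $T\mu_j\in\mathfrak U_1$, and let $\mathfrak M_1$ be its closed span in $\mathfrak M$. Then there are a continuous map $\rho:\mathfrak U_1\to\mathfrak M_1$ and a constant $c>0$ such that*

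$$T\rho(u)=u,\qquad \|\rho(u)\|\le c\|u\|. \tag{2.1}$$

*If $T$ is open on $\mathfrak M$, then $c$ may be taken to depend only on $T$ and $\mathfrak M$.*

Let $C_n$ be the closure of $\mathfrak U_1\cap\{T\mu:\mu\in\mathfrak M,\ \|\mu\|\le n\}$. These convex symmetric sets cover the separable Banach space $\mathfrak U_1$. By Baire's theorem and homogeneity, some $C_N$ contains its unit ball. Hence $m(u_j)\le N$ and $\|\mu_j\|<N+1$. If $T$ is open on $\mathfrak M$, one $N$ serves for every $\mathfrak U_1$.

For unit vectors $u\in\mathfrak U_1$ set

$$w_j(u)=2^{-j}\max(0,\tfrac14-\|u-u_j\|),\qquad \rho_0(u)=\frac{\sum w_j(u)\mu_j}{\sum w_j(u)},$$

and extend $\rho_0$ by positive homogeneity. It is continuous, and $\|\rho_0(u)\|\le(N+1)\|u\|$. The map $h(u)=u-T\rho_0(u)$ takes $\mathfrak U_1$ into itself, and $\|h(u)\|\le\|u\|/2$. Therefore $\rho(u)=\sum_{n\ge0}\rho_0(h^n(u))$ is continuous and satisfies (2.1) with $c=2(N+1)$.

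COROLLARY 2.2. *Under $\mathrm P_0$, for every sequence $(e_i)$ in $\mathfrak U$ there is a constant $c$ such that each $e_i$ has a preimage in $\mathfrak M$ of norm at most $c\|e_i\|$.*

Let $\mathfrak U_1$ be the closed span of the $e_i$, and replace $\mathfrak U$ and $\mathfrak M$ by $\mathfrak U_1$ and $\mathfrak M\cap T^{-1}\mathfrak U_1$. Lemma 1.2 supplies the $\mu_j$ required in Lemma 2.1.

A nonlinear $\phi$ may lead out of $\mathfrak U_1$, and so we need one more hypothesis. By Lemma 1.2 it is always satisfied under $\mathrm P_2$.

E. Either $T$ has a bounded linear right inverse with values in $\mathfrak M$, or dependent choices can be made among the nonempty open convex subsets of $\mathfrak M$.

Given $x_1,\dots,x_s\in\mathfrak X$ and $b\in\mathbb R^s$, we write $bx=\sum b_ix_i$.

LEMMA 2.3. *Assume E. For any $x_1,\dots,x_s\in\mathfrak X$ and any sequence $(e_i)$ in $\mathfrak U$, there are closed subspaces $\mathfrak M_1\subset\mathfrak M$ and $\mathfrak U_1\subset\mathfrak U$, and a continuous $\rho:\mathfrak U_1\to\mathfrak M_1$ satisfying (2.1), such that $\mathfrak U_1$ contains every $e_i$ and every value $\phi(bx+\mu)$ with $\mu\in\mathfrak M_1$. If $T$ is open on $\mathfrak M$, then $c$ may be taken independent of the $x_i$ and $e_i$.*

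In the first case of E take the whole spaces. In the second, consider all formal finite linear combinations, with rational coefficients, of the expressions

$$e_i,\qquad T\mu_j,\qquad \phi\Big(bx+\sum_{j\le k} r_j\mu_j\Big),$$

where $b$ and the $r_j$ are rational and the $\mu_j$ are as yet symbols. List them as $\tau_0,\tau_1,\dots$, inserting zeros so that $\tau_n$ involves only symbols $\mu_j$ with $j<n$. When $\mu_0,\dots,\mu_{n-1}$ have been given values, let $u_n$ be the value of $\tau_n$ if this is defined and of norm at most $1$, and let $u_n=0$ otherwise. By E there is a sequence with $\mu_n\in K(u_n)$ for every $n$.

The defined values of the $\tau_n$ form a rational vector space. Its closure $\mathfrak U_1$ contains the $e_i$ and the $T\mu_j$, and the $u_n$ are dense in its unit ball. Lemma 2.1 now provides $\mathfrak M_1$ and $\rho$. The assertion about $\phi$ follows by continuity.

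THEOREM 1. *Assume B, C, E, and use the notation of Lemma 2.3. Choose $r>0$ so that $\phi$ is defined and $c\|d\phi(x)-T\|\le1/2$ for $\|x\|<r$. On the set of $(b,u)\in\mathbb R^s\times\mathfrak U_1$ with*

$$\|bx\|+2c\|\phi(bx)-u\|<r$$

*there is a continuous function $\mu(b,u)\in\mathfrak M_1$ such that*

$$\phi(bx+\mu(b,u))=u,\qquad \|\mu(b,u)\|\le2c\|\phi(bx)-u\|.$$

Put $\nu_0=0$, $v_n=\phi(bx+\nu_n)-u$, and $\nu_{n+1}=\nu_n-\rho(v_n)$. Then

$$v_{n+1}=\phi(bx+\nu_{n+1})-\phi(bx+\nu_n)-T(\nu_{n+1}-\nu_n).$$

Induction and the mean value inequality give $\nu_n\in\mathfrak M_1$, $v_n\in\mathfrak U_1$, $\|\nu_n\|\le2c\|v_0\|$, and $\|v_n\|\le2^{-n}\|v_0\|$. Thus the $\nu_n$ are continuous functions of $(b,u)$ which converge uniformly, and their limit has the stated properties.

COROLLARY 2.4. *Assume B, C, E. If $Tx_i=0$ for each $i$, then near $b=0$ there is a continuous family $x(b)=bx+o(|b|)$ of solutions of $\phi=0$. If $T$ is open on $\mathfrak M$, then $\phi$ maps each neighborhood of $0$ onto a neighborhood of $0$.*

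For the first assertion take $u=0$ and observe that $\phi(bx)=o(|b|)$. For the second, given $u$ with $2c\|u\|<r$, take $s=0$ and $e_i=u$.

**3. The rule for a surjective differential.** In this section we assume A through D, together with one of two alternatives: either E holds, or $\phi$ is linear and $\mathrm P_0$ holds.

LEMMA 3.1. *For some constants $l_0,c_1,\dots,c_q$, not all zero, the functional $g=l_0\,df(0)+\sum c_k\,d\psi_k(0)$ vanishes on the kernel of $T$.*

Otherwise $(df(0),d\psi_1(0),\dots,d\psi_q(0))$ maps the kernel onto $\mathbb R^{q+1}$. Take $x_0,\dots,x_q$ in the kernel which are mapped to the coordinate vectors. Let $x(b)$ be the family of Corollary 2.4, or simply $bx$ if $\phi$ is linear. Writing $b=(b_0,b')$ and $\psi=(\psi_1,\dots,\psi_q)$, we have

$$f(x(b))=f(0)+b_0+o(|b|),\qquad \psi(x(b))=b'+o(|b|).$$

For small $\delta>0$, the continuous map $b'\mapsto b'-\psi(x(-\delta,b'))$ takes the ball $|b'|\le\delta$ into itself. At a fixed point all the side conditions hold and $f<f(0)$. This contradicts D.

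THEOREM 2. *Suppose that A through D hold, and that either E holds, or $\phi$ is linear and $\mathrm P_0$ holds. Then*

$$l_0\,df(0)+\sum c_k\,d\psi_k(0)=J\circ T \tag{3.1}$$

*for some constants $l_0,c_1,\dots,c_q$, not all zero, and some bounded linear functional $J$ on $\mathfrak U$.*

By Lemma 3.1, the equation $J(Tx)=g(x)$ defines a linear functional on $\mathfrak U$. It is bounded if $T$ has a bounded right inverse. In the remaining cases suppose it unbounded. Then the open convex sets

$$\{\mu\in\mathfrak M:\|T\mu\|<1,\ g(\mu)>n\}$$

are nonempty, and E or Lemma 1.2 selects a point $\mu_n$ from each. By Lemma 2.3 or Corollary 2.2, there is a constant $c$ such that each $e_n=T\mu_n$ has a preimage of norm at most $c$. Hence $n<J(e_n)\le c\|g\|$ for every $n$, which is absurd.

**4. The lower bound.** For a set $\Omega$, let $\ell_1(\Omega)$ consist of the real functions $x$ for which the finite sums of the $|x(a)|$ have a finite supremum $\|x\|$. It is a Banach space in ZF. The support of $x$ is $\sigma$-finite, since each set $\{a:|x(a)|\ge1/n\}$ is finite. We write $\delta_a$ for the unit vector at $a$.

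An operator is a *quotient map* if every vector in the target space has a preimage of the same norm, and the operator has norm at most $1$. A map is *quadratic* if it has the form $Tx+Q(x,x)$, with $T$ an operator and $Q$ bounded and bilinear.

LEMMA 4.1. *Let $R(p)$, $(p\in\Omega')$, be disjoint nonempty subsets of $\Omega$. Under $\mathrm P_0$, the formula*

$$(Tx)(p)=\sum_{a\in R(p)}x(a) \tag{4.1}$$

*defines a quotient map of $\ell_1(\Omega)$ onto $\ell_1(\Omega')$.*

Clearly $\|T\|\le1$. Given $y$, let $A_n$ be the nonempty family of finite subsets of $\Omega$ which meet $R(p)$ whenever $|y(p)|\geq1/n$. Applying $\mathrm P_0$ to the $A_n$ and taking a union, we obtain a $\sigma$-finite subset of $\Omega$ which meets $R(p)$ whenever $y(p)\ne0$. Distribute each such $y(p)$ equally over the trace of $R(p)$. The resulting function $x$ has $Tx=y$ and $\|x\|=\|y\|$.

By a *tree* we mean a nonempty set $\Omega$ of finite sequences, closed under initial segments, in which every member has a *child*, that is, an extension by one term. Its operator $T:\ell_1(\Omega)\to\ell_1(\Omega)$ is given by (4.1), with $R(p)$ the set of children of $p$. Call the tree *barren* if $T$ is a quotient map and no nonempty $\sigma$-finite subset of $\Omega$ contains a child of each of its members.

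LEMMA 4.2. *If $\mathrm P_1$ fails, there is a barren tree. If $\mathrm P_0$ fails, there is one in which the members of any $\sigma$-finite set have bounded length. If $\mathrm{DC}_{\mathbb R}$ fails, there is one which can be mapped injectively into $\mathbb R$.*

Suppose first that $\mathrm P_0$ fails for the sequence $(A_n)$. Let $\Omega$ consist of all $(a_0,\dots,a_{n-1})$ with $a_i\in A_i$. A $\sigma$-finite subset of $\Omega$ has bounded lengths, since otherwise the terms of its members would form a $\sigma$-finite set meeting every $A_n$. In particular, each $y\in\ell_1(\Omega)$ is supported on sequences of length less than some $N$. Choose $a_i\in A_i$ for the finitely many $i<N$, and move the value of $y$ at each sequence of length $i$ to its extension by $a_i$. This gives a preimage of the same norm. Thus the tree is barren.

Suppose next that $\mathrm P_0$ holds and that $\mathrm P_1$ fails for $S$ and $R$. Let $\Omega$ consist of the finite sequences in $S$ with $s_{i+1}\in R(s_i)$. Its operator is a quotient map by Lemma 4.1. If a nonempty $\sigma$-finite set contained a child of each of its members, their last terms would satisfy the conclusion of $\mathrm P_1$. So this tree also is barren.

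Finally let DC fail for some $S\subset\mathbb R$ and $R$. A $\sigma$-finite set of reals is countable, so $\mathrm P_1$ fails for the same data. If $\mathrm P_0$ fails for some sequence of sets of reals, use the first construction. If not, use the second. Finite sequences and finite sets of reals are coded by reals, so the proof of Lemma 4.1 then needs $\mathrm P_0$ only for sets of reals. In both cases $\Omega$ injects into $\mathbb R$.

THEOREM 3. *If $\mathrm P_2$ fails, there is a quadratic map $\phi:\ell_1(\Omega)\to\ell_1(\Omega')$ which vanishes only at $0$, although $d\phi(0)$ is a quotient map with nonzero kernel.*

If $\mathrm P_1$ fails, take a barren tree $\Omega=\Omega'$ and put

$$\phi(x)(a)=(Tx)(a)-x(a)^2. \tag{4.2}$$

If $\phi(x)=0$, the support of $x$ contains a child of each of its members, and is therefore empty. The unit vector at the empty sequence lies in the kernel of $T=d\phi(0)$.

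Now suppose that $\mathrm P_1$, and hence $\mathrm P_0$, holds, while $\mathrm P_2$ fails for $S$ and $R$. Write $a^*$ for the last term of a finite sequence $a$. Let $\Omega$ be the least set which contains the one-term sequences $(s)$, $s\in S$, and which contains $(a,b,r)$ whenever $a,b\in\Omega$ and $r\in R(a^*,b^*)$. Put $\Omega'=\Omega\times\Omega$ and

$$\phi(x)(a,b)=\sum_{r\in R(a^*,b^*)}x\big((a,b,r)\big)-x(a)x(b).$$

The bilinear part has norm $1$. The linear part is a quotient map by Lemma 4.1, and it annihilates each $\delta_{(s)}$.

Let $\phi(x)=0$. If $a$ and $b$ are in the support of $x$, then the displayed sum is nonzero, so the support contains some $(a,b,r)$. Consequently the $\sigma$-finite set $W=\{a^*:x(a)\ne0\}$ meets $R(s,t)$ for all $s,t\in W$. It must be empty, and so $x=0$.

THEOREM 4. *The following statements are equivalent.*

(a) *The principle $\mathrm P_2$ holds.*

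(b) *Every structure for a countable language has a $\sigma$-finite elementary substructure.*

(c) *Dependent choices can be made among the nonempty convex subsets of any vector space.*

(d) *Hypotheses A through D always imply the conclusion of Theorem 2.*

(e) *Under B and C, every $x$ in the kernel of $T$ is tangent to a continuous curve $tx+o(t)$ on which $\phi=0$.*

(f) *Under B and C, if $T$ is open on $\mathfrak M$, then $\phi$ maps each neighborhood of $0$ onto a neighborhood of $0$.*

(g) *Every quadratic map between spaces $\ell_1(\Omega)$ and $\ell_1(\Omega')$, whose differential at $0$ is a quotient map with nonzero kernel, has a zero other than $0$.*

*If every sequence of nonempty finite sets has a choice function, each of these is equivalent to DC.*

We saw in §1 that (a) and (b) are equivalent and imply (c). Since (c) implies E, it gives (d), (e) and (f), by Theorem 2 and Corollary 2.4. Theorem 3 shows that (g) implies (a).

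It remains to show that a counterexample $\phi$ to (g) refutes each of (d), (e), (f). For (e) this is evident. Take $z$ with $Tz=0$ and $z(a)=1$ for some $a$, and put $f(x)=x(a)$. Then $f$ has a minimum at the only solution of $\phi=0$. Evaluating (3.1) at $z$, with $q=0$, gives $l_0=0$, so (d) fails. The map $(\phi,f)$ has an open differential at $0$ but omits every value $(0,t)$ with $t\ne0$, so (f) fails. The last assertion follows from §1.

In this example (3.1) forces $J=0$ as well as $l_0=0$. The lower bound therefore survives if one admits abnormal or unbounded multipliers, and if one assumes that the differential is open.

The same constructions locate two linear statements below the rule, and locate above it the existence part of Goldstine's imbedding theorem when only surjectivity is assumed.

THEOREM 5. (a) *The multiplier rule of Theorem 4(d), restricted to linear $\phi$, is equivalent to $\mathrm P_0$.*

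(b) *The statement that all operators sufficiently near an open operator between Banach spaces are onto is equivalent to $\mathrm P_1$.*

(c) *In ZF, the statement that B and C always give $\phi$ a continuous right inverse near $0$ is equivalent to the full axiom of choice.*

One half of (a) is in Theorem 2. If $\mathrm P_0$ fails, take the corresponding tree of Lemma 4.2, write $|a|$ for length, and put

$$\phi(x)(a)=\frac{x(a)}{1+|a|},\qquad f(x)=\sum_a x(a).$$

Every support has bounded lengths, so $\phi$ is a bijection and A through D hold with $q=0$. But (3.1) gives $J(\delta_a)=l_0(1+|a|)$, which is unbounded when $l_0\ne0$.

For (b), assume $\mathrm P_1$. Suppose that every $y$ has a preimage under $T$ of norm at most $c\|y\|$, and let $\Delta$ be an operator with $\theta=c\|\Delta\|<1$. Fix $y$ and consider the finite chains $(x_0,\dots,x_n)$ with

$$Tx_0=y,\qquad Tx_{i+1}=\Delta x_i,\qquad \|x_i\|\le c\,\theta^i\|y\|. \tag{4.3}$$

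Every chain has a child, so some nonempty $\sigma$-finite set of chains contains a child of each of its members. Give one member weight $1$, and repeatedly divide the weight of each chain equally over the trace of its set of children. The weighted mean $\xi_i$ of the $i$th terms is the same in all generations in which that term exists. The $\xi_i$ satisfy (4.3), and therefore $(T-\Delta)\sum\xi_i=y$.

If $\mathrm P_1$ fails, restrict the operator of a barren tree to the functions which vanish at the empty sequence $\emptyset$. It remains a quotient map. For $\varepsilon\neq0$, a solution of $Tx-\varepsilon x=\delta_\emptyset$ in this subspace would have a nonempty support containing a child of each of its members. So none of these nearby operators is onto.

For (c), the theorem of Bartle and Graves states, under the axiom of choice, that a surjective operator between Banach spaces has a continuous right inverse satisfying (2.1). The proof of Theorem 1 then applies with $\mathfrak U_1=\mathfrak U$.

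Conversely, the statement in (c) gives every surjective operator between Banach spaces a right inverse $\rho$ defined everywhere, by scaling. For the operator of a tree put $x_0=\delta_\emptyset$ and $x_{n+1}=\rho(x_n)$. The union of the supports is $\sigma$-finite and contains a child of each of its members. Thus no tree is barren, and $\mathrm P_0$ holds. Now Lemma 4.1 applies to any family of disjoint nonempty sets $R(p)$. The points of $R(p)$ at which $|\rho(\delta_p)|$ is greatest form a nonempty finite set. Hence finite nonempty subsets can be selected simultaneously from all the $R(p)$. This is the axiom of multiple choice, which in ZF implies the axiom of choice.⁸

---

⁸ T. Jech, *The Axiom of Choice*, North-Holland, 1973, Chapter 9. Chapters 4 and 9 also contain the facts about permutation models used in §5.

---

**5. Independence of the rule.** We assume here that ZF is consistent. By *the rule* we mean statement (d) of Theorem 4. We first show that the pairs in $\mathrm P_2$ cannot be replaced by single elements.

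THEOREM 6. *There is a model of ZFA in which $\mathrm P_1$ holds and the rule fails.*

We begin in ZFA with the axiom of choice, and use the standard device of a ladder system. For each countable limit ordinal $\lambda$, fix a set $L_\lambda\subset\lambda$ of order type $\omega$ and supremum $\lambda$. Let $\Lambda=\{(\alpha,\lambda):\alpha\in L_\lambda\}$. Its *row* $\Lambda_\alpha$ is obtained by fixing $\alpha<\omega_1$, and its *columns* by fixing $\lambda$. Call $Z\subset\Lambda$ *small* if it meets only countably many rows and has finite intersection with each column. Rows are small, and so are finite unions of small sets.

Given small sets $Z_0,Z_1,\dots$, there is a small $Z$ such that

$$Z\supset Z_0,\qquad Z_n\setminus Z\ \text{ is finite for every } n. \tag{5.1}$$

Indeed, choose $\gamma<\omega_1$ above the indices of all rows met by $\bigcup Z_n$. For $\lambda>\gamma$ the set $L_\lambda\cap\gamma$ is finite, so the union has finite intersection with column $\lambda$. List the remaining columns in a finite or infinite sequence, starting with index $0$. To obtain $Z$, delete from the union those points of the $k$th column which are not in $Z_0\cup\dots\cup Z_k$. Then $Z$ is small, and $Z_n\setminus Z$ lies in the first $n$ columns of the list, which proves (5.1).

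Let $G$ be the abelian group of finite subsets of $\Lambda$ under symmetric difference $\triangle$. For $\alpha<\omega_1$ take a set $A_\alpha$ of atoms $[\alpha,h]$, one for each finite $h\subset\Lambda_\alpha$, and call $\alpha$ their *level*. Let $G$ act by

$$g[\alpha,h]=[\alpha,\ h\,\triangle\,(g\cap\Lambda_\alpha)].$$

The subgroups $G_Z=\{g:g\cap Z=\emptyset\}$, with $Z$ small, generate a normal filter containing the stabilizer of every atom. The objects which are hereditarily fixed by subgroups in this filter form a model $\mathcal N$ of ZFA.

To verify $\mathrm P_1$, let $S,R\in\mathcal N$ satisfy its hypothesis and be fixed by $G_{Z_0}$. Outside $\mathcal N$ choose $s_1,s_2,\dots$ with $s_{n+1}\in R(s_n)$, and small sets $Z_n$ such that $G_{Z_n}$ fixes $s_n$. Take $Z$ as in (5.1). For $g\in G_Z$, the element $gs_n$ depends only on $g\cap(Z_n\setminus Z)$, so the orbit $G_Zs_n$ is finite. The sequence of these orbits is fixed by $G_Z$ and hence belongs to $\mathcal N$. Its union is the required set, because $gs_{n+1}\in R(gs_n)$.

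To refute $\mathrm P_2$, fix for each $\alpha$ a listing $\beta_0(\alpha),\beta_1(\alpha),\dots$ of the ordinals not exceeding $\alpha+1$, with repetitions allowed. For an atom $a$ of level $\alpha$ put $R_n(a)=A_{\beta_n(\alpha)}$. Put also $R'(a,ga)=A_\lambda$ when $g=\{(\alpha,\lambda)\}\subset\Lambda_\alpha$, and let $R'$ be empty at all other pairs. These assignments are invariant under $G$, so they belong to $\mathcal N$.

If $\mathrm P_2$ held in $\mathcal N$, Lemma 1.1 would give a nonempty $\sigma$-finite set $W$ of atoms for these assignments, fixed by some $G_Z$. Outside $\mathcal N$ it is countable. Because of the $R_n$, its levels are exactly the ordinals below some countable limit ordinal $\lambda$. Choose $\alpha\in L_\lambda$ with $(\alpha,\lambda)\notin Z$, and take $a\in W\cap A_\alpha$. Then $g=\{(\alpha,\lambda)\}$ lies in $G_Z$, so $ga\in W$. Hence $W$ meets $R'(a,ga)=A_\lambda$, a contradiction. By Theorem 4 the rule fails in $\mathcal N$.

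In this model the map of Theorem 3 has a surjective differential at every point near its isolated zero, by Theorem 5(b).

COROLLARY 5.1. *In ZFA, the rule does not follow from countable choice, the Hahn–Banach theorem and the open mapping theorem together. Nor does the rule imply DC or the open mapping theorem.*

Countable choice implies the open mapping theorem. For if a surjective $T$ were not open, we could choose unit vectors $e_n$ having no preimage of norm at most $n$, contrary to Corollary 2.2. Howard and Rubin⁹ constructed a model of ZFA in which countable choice and the Boolean prime ideal theorem hold and DC fails. The prime ideal theorem implies the Hahn–Banach theorem, and the rule fails in their model by Theorem 4.

In the second Fraenkel model, multiple choice holds and there is a sequence of disjoint pairs no infinite subsequence of which has a choice function. Thus DC fails. But multiple choice gives $\mathrm P_2$, since one may select finite subsets of all the $R(s,t)$ at once and iterate from a single point. So the rule holds there. Consider the Banach space of summable functions on the union of the pairs which have sum zero on each pair. Every such function has finite support, since its positive values select an element from each pair in the support. Division by $n$ on the $n$th pair is therefore a bounded bijection which is not open.

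---

⁹ P. Howard and J. E. Rubin, Math. Logic Quart. 42 (1996), 410–420.

---

**6. Particular spaces.** In three cases E, and hence the multiplier rule, requires no choice at all. The first is Goldstine's, where there is a bounded right inverse. The second is that of a separable $\mathfrak M$, where we select from each nonempty open set the first term of a dense sequence which belongs to it. This covers the arcs of class $C^1$ in the problem of Bolza.

The third is that of a uniformly convex $\mathfrak M$ in which every decreasing sequence of nonempty closed sets with diameters tending to zero has a common point. Given a nonempty open convex set $K$, take the least $n$ for which the centers of the open balls of radius $1/n$ contained in $K$ form a nonempty set. This set is closed and convex, and we select its unique point of least norm. The spaces $\ell_1(\Omega)$ are also complete in this stronger sense, as one sees by taking limits in each coordinate. So Theorem 4 does not depend on which definition of completeness is adopted.

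Finally, let $\mathfrak B$ be the Banach space of right-continuous functions of bounded variation on $[0,1]$ which vanish at $0$, normed by total variation.

THEOREM 7. *The statement that A through D imply the conclusion of Theorem 2 whenever $\mathfrak X=\mathfrak M=\mathfrak U=\mathfrak B$ is equivalent to $\mathrm{DC}_{\mathbb R}$. This remains true if $\phi$ is required to be quadratic, $f$ linear, and $q=0$.*

An element of $\mathfrak B$ is determined by its values at rational points, so finite sequences in $\mathfrak B$ are coded by reals. Hence $\mathrm{DC}_{\mathbb R}$ gives E, and Theorem 2 applies.

If $\mathrm{DC}_{\mathbb R}$ fails, Lemma 4.2 gives a barren tree $\Omega$, which we may identify with a subset of $(0,1]$. The formula $v(t)=\sum_{a\le t}x(a)$ imbeds $\ell_1(\Omega)$ isometrically in $\mathfrak B$. Taking the jumps of a function at the points of $\Omega$ defines a projection $\Pi$ of norm $1$ onto this subspace. With $\phi$ as in (4.2), put

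$$\Phi(v)=\phi(\Pi v)+v-\Pi v .$$

This quadratic map of $\mathfrak B$ into itself vanishes only at $0$. Its differential $T\Pi+I-\Pi$ is onto, and annihilates the unit step at the point $t_0$ which corresponds to the empty sequence. Let $f(v)$ be the jump of $v$ at $t_0$. Then A through D hold with $q=0$, while (3.1) forces $l_0=0$. This proves the theorem.

Friedman, Gitman and Kanovei,¹⁰ refining a construction of Jensen, obtained a model of ZF in which countable choice holds and $\mathrm{DC}_{\mathbb R}$ fails. In that model every surjective operator between Banach spaces is open and the rule holds whenever there is a bounded linear right inverse, while the rule for surjective differentials fails for a linear functional and one quadratic side condition on the functions of bounded variation.

---

¹⁰ S.-D. Friedman, V. Gitman and V. Kanovei, *A model of second-order arithmetic satisfying AC but not DC*, J. Math. Logic 19 (2019).
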